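# A SHORT PROOF OF THE GREEDY MULTI-STEP OPTIMALITY EQUATION WHEREVER IT HOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Greedy Multi-Step Off-Policy Reinforcement Learning* asserts that the optimal value function is a fixed point of the greedy multi-step operator, for every finite Markov decision process, distribution of behavior policies and horizon. This assertion is false: it fails with one state and one action. A proof at the stated strength therefore cannot exist. This note proves the equation in every instance where it is true and refutes it in every other. Both directions follow from subtracting two consecutive multi-step returns, without a contraction lemma or a fixed point theorem. The same subtraction proves the unrestricted statement for a repaired operator, which coincides with the original in deterministic environments.

## 1 INTRODUCTION

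A multi-step method in reinforcement learning must decide how far to follow a trajectory before it bootstraps. Anonymous (2020), called the *source paper* below, computes the return for every step size up to $N$ and keeps the largest. Its Theorem 1 says that the resulting operator satisfies

$$\mathcal G^N_{\mathcal P}Q^*=Q^*\qquad\text{for every behavior distribution }\mathcal P\text{ and every }N\ge1. \tag{1}$$

The argument given there obtains a fixed point $\widehat Q$ from a contraction lemma, and then shows $\widehat Q\ge Q^\pi$ for all $\pi$ by iterating an improvement lemma. This yields only $\widehat Q\ge Q^*$. The reverse inequality is not proved, and **(1) is false in general** (Section 3).

One line of related work takes expectations before comparing step sizes. Wang et al. (2021, Theorem 1) prove the analogue of (1) for such an operator by composing policy evaluation operators, and Wang et al. (2024) develop the approach further. The 2021 proof takes a few lines and is the shortest earlier one we know. It concerns a different operator, however, and does not decide when (1) holds.

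Another line works with sampled returns. Comparing them along a trajectory goes back at least to Wright et al. (2013), and He et al. (2017) use them as lower bounds on $Q^*$. Hu et al. (2021) and Wang et al. (2021) give convergence results for related maximizing updates in deterministic environments. That such updates can overestimate is also known (Lei et al., 2019; Hu et al., 2021), and bias bounds for related methods are given by Abraham et al. (2026) and Ghanem & Ghogho (2026). The latter use the summed form of our identity (4) and observe its sign under deterministic dynamics.

This note shows that (1) is equivalent to an inequality about single transitions. When the inequality holds, the returns built from $Q^*$ are nonincreasing in the step size, so their maximum is the first one. When it fails, the second return already produces a bias. The simplification is that only two consecutive returns are ever compared, so no operator has to be iterated or composed. The identity we use is standard, and the deterministic case is essentially known. We are not aware of an earlier statement of the exact criterion.

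## 2 PRELIMINARIES

### 2.1 MARKOV DECISION PROCESSES

Consider a Markov decision process (MDP) with finite state and action spaces, transition kernel $\mathcal T$ and discount $\gamma\in(0,1)$. Given the past, the law of $(r_n,s_{n+1})$ depends only on $(s_n,a_n)$. Rewards may be random and are integrable. The MDP is *deterministic* if $(r_n,s_{n+1})$ is a function of $(s_n,a_n)$.

To generate a trajectory from $(s_0,a_0)$, draw a stationary policy $\pi\sim\mathcal P$ once, and take $a_n\sim\pi(\cdot|s_n)$ for $n\ge1$. Expectations over trajectories are regarded as functions of $(s_0,a_0)$. Inequalities between functions are pointwise, $\|\cdot\|$ is the supremum norm, and $x^+=\max(x,0)$.

### 2.2 VALUE ITERATION

For a value function $q$, define the $M$-step return and the one-step optimality operator by

$$R_M(q)=\sum_{n=0}^{M-1}\gamma^nr_n+\gamma^M\max_a q(s_M,a),\qquad \mathcal Bq=\mathbb E\,R_1(q).$$

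Let $Q^*=\max_\pi Q^\pi$ and $V^*(s)=\max_aQ^*(s,a)$, and abbreviate $R_M=R_M(Q^*)$. The only result we import is the classical Bellman optimality equation (Puterman, 1994, Chapter 6):

$$\mathbb E\,R_1=Q^*. \tag{2}$$

## 3 GREEDY MULTI-STEP VALUE ITERATION

The operator of the source paper is

$$\mathcal G^N_{\mathcal P}q=\mathbb E\Big[\max_{1\le M\le N}R_M(q)\Big]. \tag{3}$$

We allow $N=\infty$, reading the maximum as a supremum over finite $M$. The expectation is finite, because every $|R_M(q)|$ is at most the integrable variable $\sum_n\gamma^n|r_n|+\|q\|$. For $N=1$, claim (1) is just (2).

**Counterexample.** Take one state and one action, with reward $+1$ or $-1$ according to a fair coin. Then $Q^*=0$, but for every $N\ge2$,

$$\mathcal G^N_{\mathcal P}Q^*\ \ge\ \mathbb E\max(r_0,\ r_0+\gamma r_1)=\gamma/2>0 .$$

The maximum looks at the second coin before deciding whether to count it.

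Requiring deterministic rewards does not help. Take one action and two states $s=\pm1$, with reward $s$ and a uniformly random next state. Then $Q^*(s)=s$ and $R_2-R_1=\gamma^2s_2$, so $\mathcal G^N_{\mathcal P}Q^*\ge Q^*+\gamma^2/2$.

With $q=Q^*$, either example also refutes Theorems 3–5 of the source paper and the norm inequality in its Lemma 4. Appendix B shows that the bias can produce a suboptimal policy.

## 4 THEORETICAL ANALYSIS

We first determine when (1) holds, then repair the operator, and finally consider speed. Proofs not given here are in Appendix A.

### 4.1 CONVERGENCE

Subtracting two consecutive returns gives the usual temporal difference identity

$$R_{n+1}-R_n=\gamma^n\delta_n,\qquad \delta_n=r_n+\gamma V^*(s_{n+1})-V^*(s_n). \tag{4}$$

Call a pair $(s,a)$ *used* if some transition enters $s$ with positive probability and $\mathbb E_{\pi\sim\mathcal P}\,\pi(a|s)>0$. Almost surely, every $(s_n,a_n)$ with $n\ge1$ is used. Conversely, each used pair occurs as $(s_1,a_1)$ with positive probability from some starting pair, since that probability is $\mathcal T(s|s_0,a_0)\,\mathbb E_{\pi\sim\mathcal P}\,\pi(a|s)$.

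**Condition A** *(no transition beats the optimal value) For every used pair $(s,a)$, the reward $r$ and next state $s'$ satisfy $r+\gamma V^*(s')\le V^*(s)$ almost surely.*

Every deterministic MDP satisfies Condition A for every $\mathcal P$, because there (2) gives $r+\gamma V^*(s')=Q^*(s,a)\le V^*(s)$.

**Theorem 1** *(exact form of the greedy multi-step optimality equation) For any MDP, any $\mathcal P$ and any $2\le N\le\infty$, we have $\mathcal G^N_{\mathcal P}Q^*=Q^*$ if and only if Condition A holds.*

*Proof:* If Condition A holds, then (4) gives $R_1\ge R_2\ge\cdots$ almost surely. Hence $\mathcal G^N_{\mathcal P}Q^*=\mathbb E\,R_1=Q^*$.

If it fails, then $\delta_1>0$ with positive probability from some starting pair. At that pair,

$$\mathcal G^N_{\mathcal P}Q^*\ge\mathbb E\max(R_1,R_2)=Q^*+\gamma\,\mathbb E\,\delta_1^+>Q^*. \qquad\square$$

**Corollary 1** *(convergence) Let $N\ge2$. Under Condition A, $\|\mathcal G^N_{\mathcal P}q-Q^*\|\le\gamma\|q-Q^*\|$ for every $q$. Thus $Q^*$ is the only fixed point, and the iterates converge to it from every initial function. Without Condition A, they converge to $Q^*$ from no initial function.*

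The criterion does not depend on $N$. It says that the zero-mean noise $r+\gamma V^*(s')-Q^*(s,a)$ never exceeds the action gap $V^*(s)-Q^*(s,a)$. Suboptimal actions may therefore be noisy. A used pair whose action is optimal has gap zero, so any noise there breaks (1).

To obtain a statement for all MDPs, we require the decision to count a transition to be made before its outcome is seen. Generate $a_n$ from $\pi(\cdot|s_n)$ using a uniform variable $u_n$, where the $u_n$ are independent of each other, of $\pi$ and of the environment's randomness. Set

$$\mathcal F_n=\sigma\big(\pi,\ (u_k)_{k\ge1},\ r_0,s_1,\dots,r_{n-1},s_n\big).$$

The pair $(s_n,a_n)$ is $\mathcal F_n$-measurable, and given $\mathcal F_n$ the outcome $(r_n,s_{n+1})$ has its usual law. Call a random step size $M$ *admissible* if it is bounded, $1\le M\le N$, and $\{M>n\}\in\mathcal F_n$ for every $n$. Define

$$\mathcal H^N_{\mathcal P}q=\sup_{M\text{ admissible}}\mathbb E\,R_M(q). \tag{5}$$

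Optimal stopping along an arbitrary behavior policy is an idea of Bertsekas & Yu (2012), and Yu et al. (2018) study Bellman equations with randomized stopping times. The next proof is Doob's optional stopping argument, written out.

**Theorem 2** *(the equation without restrictions) For any MDP, any $\mathcal P$ and any $1\le N\le\infty$, we have $\mathcal H^N_{\mathcal P}Q^*=Q^*$.*

*Proof:* By (2), $\mathbb E[\delta_n|\mathcal F_n]=Q^*(s_n,a_n)-V^*(s_n)\le0$. For admissible $M$, summing (4) gives

$$\mathbb E\,R_M=Q^*+\sum_{n\ge1}\gamma^n\,\mathbb E\big[\mathbf 1_{\{M>n\}}\,\mathbb E[\delta_n|\mathcal F_n]\big]\le Q^*, \tag{6}$$

where the sum is finite because $M$ is bounded. Equality holds for $M=1$. □

**Corollary 2** *(convergence of the repaired operator) In any MDP, $\|\mathcal H^N_{\mathcal P}q-Q^*\|\le\gamma\|q-Q^*\|$ for every $q$. In a deterministic MDP, $\mathcal H^N_{\mathcal P}=\mathcal G^N_{\mathcal P}$, even when the behavior policies are randomized.*

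The proof of (6) needs nothing from the behavior except that $a_n$ is $\mathcal F_n$-measurable. It therefore also applies when the policy and step size are chosen as functions of $s_1$, which gives Theorem 1 of Wang et al. (2021).

### 4.2 CONVERGENCE SPEED

The speed claims of the source paper (its Theorems 3–5) can be recovered once the fixed point is correct. Call $a$ *optimal at $s$* if $Q^*(s,a)=V^*(s)$.

**Theorem 3** *(rates from below) Let $\mathcal K=\mathcal H^N_{\mathcal P}$ in any MDP, or let $\mathcal K=\mathcal G^N_{\mathcal P}$ under Condition A. Suppose $q\le Q^*$, and put $e=\|q-Q^*\|$.*

1) *For every $k\ge1$, the $k$-th iterates satisfy $\mathcal B^kq\le\mathcal K^kq\le Q^*$. In particular, $\|\mathcal K^kq-Q^*\|\le\|\mathcal B^kq-Q^*\|$.*

2) *If $a$ is optimal at $s$ for every used pair $(s,a)$, then $\|\mathcal Kq-Q^*\|\le\gamma^Ne$, where $\gamma^\infty=0$.*

3) *Let $N\ge2$. If for every used pair $(s,a)$ either $a$ is optimal at $s$ or $\min_b\mathcal Bq(s,b)\ge V^*(s)-\gamma e$, then $\|\mathcal Kq-Q^*\|\le\gamma^2e$.*

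## 5 CONCLUSION

The greedy multi-step optimality equation is false as originally stated. For $N\ge2$ it holds exactly under Condition A, which covers all deterministic MDPs with arbitrary behavior, and the proof reduces to the sign of one temporal difference. Restricting the step size to stopping times restores the equation and the rates in every finite MDP. This repair has a cost: (5) optimizes over expectations, so in stochastic environments it does not supply the simple single-trajectory target that (3) does.

## A THEOREM PROOFS

We drop the indices $N$ and $\mathcal P$. On every trajectory, $R_M(q)$ is nondecreasing in $q$, and

$$|R_M(q)-R_M|=\gamma^M\big|\max_aq(s_M,a)-V^*(s_M)\big|\le\gamma^M\|q-Q^*\|. \tag{7}$$

Suprema and expectations preserve order and uniform bounds on differences. Since $M\ge1$, each $\mathcal K\in\{\mathcal B,\mathcal G,\mathcal H\}$ is therefore monotone and satisfies

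$$\|\mathcal Kq-\mathcal KQ^*\|\le\gamma\|q-Q^*\|. \tag{8}$$

**Proof of Corollary 1:** Under Condition A, substitute $\mathcal GQ^*=Q^*$ in (8). Iterating the resulting bound gives convergence, and applying it to a fixed point gives uniqueness.

Conversely, suppose $q_{k+1}=\mathcal Gq_k$ and $q_k\to Q^*$. By (8), $q_{k+1}\to\mathcal GQ^*$. Hence $\mathcal GQ^*=Q^*$, and Condition A holds by Theorem 1. □

**Proof of Corollary 2:** The bound follows from (8) and Theorem 2.

For admissible $M$ we have $R_M(q)\le\max_{m\le N}R_m(q)$, so $\mathcal Hq\le\mathcal Gq$. In a deterministic MDP, the whole trajectory is $\mathcal F_0$-measurable. For finite $L\le N$, the first index maximizing $R_1(q),\dots,R_L(q)$ is then admissible, so $\mathcal Hq\ge\mathbb E\max_{m\le L}R_m(q)$. Take $L=N$ if $N$ is finite. Otherwise let $L\to\infty$ and use dominated convergence. □

**Proof of Theorem 3:** By Theorem 1 or 2, or by (2) if $N=1$, we have $\mathcal KQ^*=Q^*$. Both operators are monotone and dominate the expected return of any constant step size. Hence

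$$\mathbb E\,R_m(q)\le\mathcal Kq\le Q^*\qquad\text{for all }q\le Q^*\text{ and all finite }1\le m\le N. \tag{9}$$

1) If $\mathcal B^kq\le\mathcal K^kq\le Q^*$, then monotonicity of $\mathcal B$ and (9) with $m=1$ give
$$\mathcal B^{k+1}q\le\mathcal B\mathcal K^kq\le\mathcal K^{k+1}q\le Q^*.$$
The claim follows by induction from $k=0$.

2) Here $\mathbb E[\delta_n|\mathcal F_n]=0$ for all $n\ge1$, so (6) gives $\mathbb E\,R_m=Q^*$. By (7) and (9), $Q^*-\gamma^me\le\mathcal Kq\le Q^*$. Take $m=N$, or let $m\to\infty$ if $N=\infty$.

3) By (2) and (8), $\mathcal Bq\ge Q^*-\gamma e$. Either alternative in the hypothesis therefore gives $\mathcal Bq(s,a)\ge V^*(s)-\gamma e$ at a used pair. By (9) with $m=2$,
$$Q^*\ge\mathcal Kq\ge\mathbb E\,R_2(q)=\mathbb E\big[r_0+\gamma\,\mathcal Bq(s_1,a_1)\big]\ge\mathbb E\,R_1-\gamma^2e=Q^*-\gamma^2e. \qquad\square$$

## B AN EXAMPLE IN WHICH THE WRONG ACTION IS CHOSEN

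Take three states $x,y,z$ and two actions. Under both actions, $y$ is absorbing with fair $\pm1$ rewards, and $z$ is absorbing with reward $0$. At $x$, the action *gamble* pays $0$ and leads to $y$, while *safe* pays $\gamma/4$ and leads to $z$. Thus

$$Q^*(x,\text{gamble})=0<\gamma/4=Q^*(x,\text{safe}).$$

Fix any $\mathcal P$ and $N\ge2$, and iterate $q_{k+1}=\mathcal G^N_{\mathcal P}q_k$ from $q_0=0\le Q^*$. Since $q_1\ge\mathcal Bq_0\ge q_0$, monotonicity makes the iterates nondecreasing. For every $k\ge1$, it follows that

$$q_k(x,\text{gamble})\ge q_1(x,\text{gamble})\ge\mathbb E\max(0,\gamma r_1)=\gamma/2 .$$

The values at $z$ remain zero, so $q_k(x,\text{safe})=\gamma/4$. The greedy policy therefore chooses the suboptimal action at $x$ after every iteration.
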